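# ON A CLASS OF CLUSTER PRESERVING LIMITED MEMORY PRECONDITIONERS FOR SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited memory preconditioner (LMP) of Gratton, Sartenaer and Tshimanga corrects a positive definite preconditioner $M$ using $k$ independent vectors $S$ and the products $AS$. For positive definite $A$, it yields $k$ unit eigenvalues, and the others interlace those of $MA$. It may, however, place eigenvalues in the gaps between existing clusters. We extend this theorem to any number $d$ of clusters and to indefinite matrices, by means of a new preconditioner built from the same data. Fix $d$ cluster points and, between them, $d-1$ separators that are not eigenvalues of $MA$. Assume either that $A$ is positive definite and the cluster points are positive, or that $A$ is symmetric and $0$ is a separator. We construct a positive definite $H$ such that each eigenvalue of $HA$ lies between the corresponding eigenvalue of $MA$ and its own cluster point. Interlacing is retained, and at least $k-(d-1)r$ eigenvalues equal cluster points, where $r=\operatorname{rank}[S,MAS]-k$. For Krylov or Ritz vectors, $r\le1$. No preconditioner that uses these data and has this monotonicity can guarantee a larger count in terms of $k$, $d$ and $r$. All results assume exact arithmetic.

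**Key words.** preconditioners, limited memory, eigenvalue clusters, interlacing, conjugate gradient, MINRES

**AMS subject classifications.** 65F08, 65F10, 15A18, 15A42

## 1. Introduction

Let $A$ be a symmetric nonsingular matrix of order $n$, and suppose that $Ax=b$ must be solved for several right-hand sides in turn. The usual solvers are the conjugate gradient (CG) method when $A$ is positive definite, and MINRES otherwise. Both take a symmetric positive definite *first-level preconditioner* $M$. If the spectrum of $MA$ lies in a compact set $E$, then after $j$ iterations the relative $A$-norm of the CG error, or the relative $M$-norm of the MINRES residual, is at most

$$\min_{\deg p\le j,\ p(0)=1}\ \max_{t\in E}|p(t)| \tag{1.1}$$

(see [9]). When $E$ consists of a few short intervals, this can be far smaller than the bound for the convex hull of $E$. Some first-level preconditioners are designed to produce such spectra, for instance the block diagonal preconditioners for saddle point problems, which in their ideal form leave three distinct eigenvalues [15].

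An earlier solve supplies an $n\times k$ matrix $S$ of rank $k$ together with $AS$. For positive definite $A$, Gratton, Sartenaer and Tshimanga [8] use these data to form the LMP

$$H_{\rm LMP}=(I-QA)M(I-AQ)+Q,\qquad Q=S(S^TAS)^{-1}S^T. \tag{1.2}$$

Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $MA$. Their main theorem [8, Theorem 2.3] states that $H_{\rm LMP}A$ has $k$ eigenvalues equal to $1$, and that the remaining ones satisfy

$$\sigma_j\le\mu_j\le\sigma_{j+k},\qquad j=1,\dots,n-k. \tag{1.3}$$

The condition number is therefore at most $\max\{1,\sigma_n\}/\min\{1,\sigma_1\}$.

This protects the convex hull of the spectrum, but not its gaps. Take $M=I$ and $A=\operatorname{diag}(I_k,aI_k)$ with $a>1$, and let the columns of $S$ be $\cos\phi_j\,e_j+\sin\phi_j\,e_{k+j}$. The problem splits into blocks of order two, and the eigenvalues in (1.3) are $a/(\cos^2\phi_j+a\sin^2\phi_j)$. These can be any $k$ numbers in $(1,a)$. CG terminates in two iterations with $M$, but in general needs $k+1$ with the LMP. We are thus led to a stronger requirement.

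DEFINITION 1.1. *A* pattern *is a sequence of real numbers*

$$\alpha_1<\tau_1<\alpha_2<\dots<\tau_{d-1}<\alpha_d .$$

*The $\alpha_i$ are its* cluster points *and the $\tau_i$ its* separators. *With $\tau_0=-\infty$ and $\tau_d=+\infty$, we set $\alpha(t)=\alpha_i$ for $t$ in the* band *$(\tau_{i-1},\tau_i)$. The pattern is* admissible *if no separator is an eigenvalue of $MA$, and either*

(a) *$A$ is positive definite and $\alpha_1>0$, or*

(b) *$0$ is a separator.*

*A symmetric positive definite matrix $H$ is* cluster preserving *if the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $HA$ satisfy*

$$\min\{\sigma_j,\alpha(\sigma_j)\}\le\lambda_j\le\max\{\sigma_j,\alpha(\sigma_j)\},\qquad j=1,\dots,n. \tag{1.4}$$

To protect a gap, one needs to know only one point in it. Throughout the paper we write

$$\mathcal S=\operatorname{range}(S),\qquad \mathcal U=\operatorname{range}[S,\,MAS],\qquad r=\dim\mathcal U-k .$$

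For every admissible pattern and every $S$, we build from $M$, $S$ and $AS$ a cluster preserving preconditioner. It retains interlacing and places at least $k-(d-1)r$ eigenvalues at cluster points. The case $d=1$, $\alpha_1=1$ gives all the conclusions of [8, Theorem 2.3]. For Krylov data, each protected gap costs at most one of the $k$ guaranteed eigenvalues.

Formula (1.2) contains the quasi-Newton preconditioner of [14] for conjugate directions, and it coincides with the balancing preconditioner of [13]. For positive definite $A$ and the single cluster point $1$, property (1.4) is due to Fletcher [5], who proved it for his convex class of quasi-Newton updates. Our definition extends his idea. Later analyses in the definite case address perturbed subspaces [12] or the position of a single cluster point [3].

For indefinite $A$, the closest work is that of Gratton, Mercier, Tardieu and Vasseur [7]. They obtain interlacing for the LMP once the columns of $S$ have been projected onto the positive and negative invariant subspaces. Their preconditioner is in general indefinite. Fasano and Roma [4] use Krylov data to move some eigenvalues to $\pm1$, and Balabanov et al. [2] control the extreme singular values up to constant factors. To our knowledge, no earlier limited memory preconditioner protects an arbitrary prescribed family of gaps without access to invariant subspaces.

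Section 2 contains the construction, the main theorem and the proof that its count is optimal. Section 3 discusses costs and particular choices of $S$, and compares the new preconditioner with every other positive definite correction of $M$ on $\mathcal U$. Section 4 concludes.

## 2. General properties

Replacing $A$, $S$ and $H$ by $M^{1/2}AM^{1/2}$, $M^{-1/2}S$ and $M^{-1/2}HM^{-1/2}$ reduces any statement below to the case $M=I$. The *compression* of a symmetric matrix $K$ to a subspace is $V^TKV$, where the columns of $V$ are an orthonormal basis of that subspace. Inequalities involving an index outside $\{1,\dots,n\}$ are void.

### 2.1. An elementary update

In this section $M=I$, the pattern is admissible of type (b), and $m\ge1$ is its number of separators. Define

$$\omega(t)=\prod_{i=1}^{m}(t-\tau_i),\quad q(t)=\prod_{i=1}^{m+1}(t-\alpha_i),\quad q_i(t)=\frac{q(t)}{t-\alpha_i},\quad c_i=\frac{\omega(\alpha_i)}{q_i(\alpha_i)}. \tag{2.1}$$

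Since cluster points and separators alternate, $c_i>0$. Lagrange interpolation gives $\omega=\sum_ic_iq_i$, and comparing leading coefficients gives $\sum_ic_i=1$.

For a vector $s$, let $\mathcal K_j=\operatorname{span}\{s,As,\dots,A^{j-1}s\}$. Assume that $\dim\mathcal K_{m+1}=m+1$, and set

$$X=[q_1(A)s,\dots,q_{m+1}(A)s],\qquad \Gamma=X^TX,\qquad D=\operatorname{diag}(\alpha_i),$$

$$y=\omega(A)s=Xc,\qquad h=q(A)s .$$

The columns of $X$ form a basis of $\mathcal K_{m+1}$. If $\mathbf 1$ denotes the vector of ones, then

$$AX=XD+h\mathbf 1^T,\qquad\text{and}\qquad Xa\in\mathcal K_m\iff\mathbf 1^Ta=0. \tag{2.2}$$

Let $\rho=X^Ty=\Gamma c$ and $\rho_*=\max_i\rho_i$. Then $\rho_*\ge c^T\rho=\|y\|^2>0$. Define

$$F=\operatorname{diag}\Big(\sqrt{(\rho_*-\rho_i)/c_i}\Big),\qquad\text{so that}\qquad(\Gamma+F^2)c=\rho_*\mathbf 1 . \tag{2.3}$$

At least one diagonal entry of $F$ is zero. All of them are zero exactly when $\rho$ is a multiple of $\mathbf 1$, which by (2.2) means $y\perp\mathcal K_m$. We call $s$ *regular* if $\dim\mathcal K_{m+1}=m+1$ and $\omega(A)s$ is not orthogonal to $\mathcal K_m$.

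We first produce a symmetric matrix with the desired spectrum, by appending the cluster points to $A$ and compressing back to order $n$. We then show that this spectrum can be reached by preconditioning.

LEMMA 2.1. *Assume that $\dim\mathcal K_{m+1}=m+1$. Let $B$ be the compression of $\widehat A=\operatorname{diag}(A,D)$ to the $n$-dimensional subspace*

$$\mathcal W=\{(v,w)\in\mathbb R^n\times\mathbb R^{m+1}:\ X^Tv=Fw\}.$$

*Then, for $t$ outside the spectrum of $A$,*

$$\det(B-tI)=\det(A-tI)\,\big(1-\rho_*^{-1}y^T(A-tI)^{-1}h\big). \tag{2.4}$$

*The ordered eigenvalues $\lambda_j$ of $B$ satisfy (1.4) and $\sigma_{j-1}\le\lambda_j\le\sigma_{j+1}$.*

*Proof.* The subspace $\mathcal W$ is the orthogonal complement of the range of $N=\begin{pmatrix}X\\-F\end{pmatrix}$. Let $K=\widehat A-tI$ be nonsingular. Jacobi's identity for complementary minors [10, §0.8.4] gives

$$\det(B-tI)=\det(A-tI)\det(D-tI)\,\frac{\det(N^TK^{-1}N)}{\det(N^TN)} .$$

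By (2.2), $KN=N(D-tI)+\begin{pmatrix}h\\0\end{pmatrix}\mathbf 1^T$. Multiplying by $N^TK^{-1}$ yields

$$N^TK^{-1}N\,(D-tI)=N^TN-X^T(A-tI)^{-1}h\,\mathbf 1^T .$$

By (2.3), $(N^TN)^{-1}\mathbf 1=c/\rho_*$. Taking determinants and using $Xc=y$ proves (2.4), which extends to the remaining values of $t$ by continuity.

We locate the roots by a secular equation argument, as for symmetric rank-one modifications [6], except that the weights now have both signs. For each distinct eigenvalue $\sigma$ of $A$, let $w_\sigma$ be the squared norm of the component of $s$ in its eigenspace. Let $\mathcal P$ be the set of those $\sigma$ for which $w_\sigma\omega(\sigma)q(\sigma)\ne0$. For $0<\gamma<1/\rho_*$, consider the rational function

$$\Delta_\gamma(t)=1-\gamma\,y^T(A-tI)^{-1}h=1-\gamma\sum_{\sigma\in\mathcal P}\frac{w_\sigma\,\omega(\sigma)q(\sigma)}{\sigma-t}.$$

The roots of the polynomial $\det(A-tI)\Delta_\gamma(t)$ are obtained from $\sigma_1,\dots,\sigma_n$ by removing one copy of each element of $\mathcal P$ and inserting the $|\mathcal P|$ zeros of $\Delta_\gamma$.

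We have $\rho_i=\sum_\sigma w_\sigma\omega(\sigma)q_i(\sigma)$. The only term with $\sigma\notin\mathcal P$ that can be nonzero is the one with $\sigma=\alpha_i$, and it is nonnegative because $c_i>0$. Hence

$$\Delta_\gamma(\alpha_i)\ge1-\gamma\rho_i>0. \tag{2.5}$$

The polynomial $\omega q$ is negative on $(\tau_{i-1},\alpha_i)$ and positive on $(\alpha_i,\tau_i)$. At a pole $\sigma\in(\tau_{i-1},\alpha_i)$, the function $\Delta_\gamma$ therefore tends to $+\infty$ from the left and to $-\infty$ from the right. It has a zero between $\sigma$ and the next pole in this interval or, by (2.5), between $\sigma$ and $\alpha_i$ if there is no such pole. Symmetrically, for a pole $\sigma\in(\alpha_i,\tau_i)$, there is a zero between $\sigma$ and the preceding pole in this interval, or between $\alpha_i$ and $\sigma$ if there is none. These $|\mathcal P|$ open intervals are disjoint, so all zeros are accounted for.

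Thus one copy of each pole moves towards its cluster point without reaching it. In each of the intervals $(\tau_{i-1},\alpha_i)$ and $(\alpha_i,\tau_i)$, all moves have the same direction and no root enters or leaves. This gives (1.4) for the ordered roots. The moves take place on disjoint intervals, so the number of roots not exceeding any given $t$ changes by at most one. This gives the interlacing inequalities. Both properties persist as $\gamma\to1/\rho_*$. □

The next proof uses Witt's extension theorem [1, Chapter III] in the following form. Let $\Theta$ and $\Theta'$ be nonsingular real symmetric matrices with the same inertia, and let $a,a'$ be nonzero vectors with $a^T\Theta a=a'^T\Theta'a'$. Then there is a matrix $T$ with $T^T\Theta'T=\Theta$ and $Ta=a'$.

LEMMA 2.2. *Let $s$ be regular. There is a symmetric positive definite matrix $H$, depending only on the pattern and on $s,As,\dots,A^ms$, such that $\operatorname{range}(H-I)\subseteq\mathcal K_{m+1}$ and $HA$ is similar to $B$. Moreover, $HA$ has an eigenvector in $\mathcal K_m$ whose eigenvalue is a cluster point.*

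*Proof.* Put

$$R=\Gamma^{-1}F,\qquad b=R^T\mathbf 1,\qquad\Gamma'=I+F\Gamma^{-1}F .$$

By (2.3), $\rho_*b=\Gamma'Fc$. Regularity gives $Fc\neq0$, so $b\ne0$. For real $x$, define

$$\Theta_x=X^TAX+x\mathbf 1\mathbf 1^T,\qquad\Theta'_x=R^T\Theta_xR+D=\Theta'_0+x\,bb^T .$$

The given vectors determine $X^TAXa$ whenever $\mathbf 1^Ta=0$. They therefore determine the family $\{\Theta_x\}$, although not its member $\Theta_0$. We claim that there is a nonsingular $T$ such that

$$T^Tb=\mathbf 1\qquad\text{and}\qquad T^T\Theta'_xT=\Theta_x\quad\text{for all }x. \tag{2.6}$$

These conditions involve only known quantities, so $T$ can then be chosen as a function of them.

Let $J_x$ be the self-adjoint operator on $\mathcal K_{m+1}$ defined by $X^TJ_xX=\Theta_x$. It agrees with $A$ on $\mathcal K_m$, so $J_x^js=A^js$ for $j\le m$. Consequently $(J_x,s)$ produces the same $X$, $\rho_*$ and $F$ as $(A,s)$, and $s^TJ_x^js$ is independent of $x$ for $j\le2m$.

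In the Lanczos basis, $J_x$ is an unreduced tridiagonal matrix, and $x$ enters only its last diagonal entry. Two consecutive leading principal minors of such a matrix cannot both vanish. Hence $\det(J_x-\tau_iI)$ is an affine function of $x$ that is not identically zero. Lemma 2.1 thus applies to $J_x$ for all but finitely many $x$.

For such $x$, the subspace in that lemma is $\{(XRw,w):w\in\mathbb R^{m+1}\}$. The compression is represented by $\Gamma'^{-1}\Theta'_x$, while $J_x$ is represented by $\Gamma^{-1}\Theta_x$. Since $0$ is a separator, (1.4) shows that $\Theta_x$ and $\Theta'_x$ are nonsingular with the same inertia. Formula (2.4) at $t=0$ reads

$$\frac{\det\Theta'_x}{\det\Gamma'}=\frac{\det\Theta_x}{\det\Gamma}\,\big(1-\rho_*^{-1}s^Tp(J_x)s\big),\qquad p(t)=\frac{\omega(t)q(t)}t .$$

Here $p$ is a polynomial of degree $2m$, so the ratio $\det\Theta'_x/\det\Theta_x$ does not depend on $x$. Fix one such value $x_0$. Differentiating both determinants at $x_0$ gives

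$$\mathbf 1^T\Theta_{x_0}^{-1}\mathbf 1=b^T(\Theta'_{x_0})^{-1}b .$$

Witt's theorem now provides $T$ with $T^T\Theta'_{x_0}T=\Theta_{x_0}$ and $T\Theta_{x_0}^{-1}\mathbf 1=(\Theta'_{x_0})^{-1}b$. Then $T^Tb=T^T\Theta'_{x_0}T\Theta_{x_0}^{-1}\mathbf 1=\mathbf 1$, and (2.6) follows.

Write any $v\in\mathbb R^n$ as $v=Xa+v_\perp$ with $v_\perp\perp\mathcal K_{m+1}$, and define

$$\Lambda v=(XRTa+v_\perp,\ Ta).$$

This map is injective with values in $\mathcal W$, so it is a bijection onto $\mathcal W$. By (2.2), $v_\perp^TAX=(v_\perp^Th)\mathbf 1^T$. Using (2.6), we find

$$(\Lambda v)^T\widehat A\,\Lambda v=a^TT^T\Theta'_0Ta+2(v_\perp^Th)\,b^TTa+v_\perp^TAv_\perp=v^TAv .$$

Hence $\Lambda^T\widehat A\Lambda=A$. We set $H=(\Lambda^T\Lambda)^{-1}$, which is positive definite. Then $HA=(\Lambda^T\Lambda)^{-1}\Lambda^T\widehat A\Lambda$ is similar to $B$. Since $\|\Lambda v\|^2=a^TT^T\Gamma'Ta+\|v_\perp\|^2$, we have

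$$H=I+X\big[(T^T\Gamma'T)^{-1}-\Gamma^{-1}\big]X^T. \tag{2.7}$$

Finally, choose $i$ with $Fe_i=0$ and let $z=XT^{-1}e_i$. Then $\Lambda z=(0,e_i)$ is an eigenvector of $\widehat A$ for $\alpha_i$, so $HAz=\alpha_iz$. Also $\mathbf 1^TT^{-1}e_i=b^Te_i=0$, so $z\in\mathcal K_m$. □

For general $M$, the Krylov spaces and $X$ are formed with $MA$, and orthogonality refers to the inner product $u^TM^{-1}v$. Thus $\Gamma=X^TM^{-1}X$, and $M$ replaces the leading $I$ in (2.7).

For $m=1$ the update is a classical one. Take the pattern $-\beta<0<\alpha$ and suppose that $s^TAs>0$. Then (2.7) becomes

$$H=M+(\alpha+\beta)\frac{ss^T}{s^TAs}-\frac{uu^T}{u^TAs},\qquad u=MAs+\beta s .$$

Indeed, both matrices are symmetric corrections of $M$ on $\mathcal K_2$ that satisfy $HAs=\alpha s$, so they differ by a matrix of rank at most one. Their determinants agree, being $\alpha\,u^Ts/u^TAs$ when $M=I$, so they coincide. For $\alpha=\beta=1$ this is Hoshino's formula [11]. For $\alpha=1$ and $\beta\to\infty$ it tends to the BFGS formula, from which [8] derives the LMP.

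### 2.2. Non expansion of the clusters of $HA$

Repeated use of the elementary update gives the main result.

THEOREM 2.3. *Let $A$ be symmetric, $M$ symmetric positive definite, and $S$ any $n\times k$ matrix of rank $k$. Let an admissible pattern with $d$ cluster points be given. From $M$, $S$, $AS$ and the pattern alone, one can construct a symmetric positive definite matrix $H$ with $\operatorname{range}(H-M)\subseteq\mathcal U$, and an integer $\ell\ge0$ with*

$$k-(d-1)r\le\ell\le k, \tag{2.8}$$

*such that*

(i) *$H$ is cluster preserving;*

(ii) *$HA$ has $\ell$ linearly independent eigenvectors in $\mathcal S$ whose eigenvalues are cluster points;*

(iii) *$\sigma_{j-\ell}\le\lambda_j\le\sigma_{j+\ell}$ for all $j$.*

*Proof.* In case (a), we prepend to the pattern a negative cluster point, say $-\alpha_1$, and the separator $0$. This does not change any $\alpha(\sigma_j)$. The added cluster point is never an eigenvalue of $HA$ for positive definite $H$. In both cases Section 2.1 now applies, with $m=d$ in case (a) and $m=d-1$ in case (b).

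Start from $H_0=M$. Suppose that $H_i$ is positive definite, that $\operatorname{range}(H_i-M)\subseteq\mathcal U$, and that (i)–(iii) hold with $\ell=i$. Let $\mathcal Z_i\subseteq\mathcal S$ be the span of the $i$ eigenvectors in (ii). The matrix $G=H_iA$ is self-adjoint for $\langle u,v\rangle=u^TH_i^{-1}v$, and by (i) no separator is an eigenvalue of $G$. Since the cluster points are nonzero,

$$\mathcal V=\{v:\ z^TAv=0\ \text{ for all }z\in\mathcal Z_i\}$$

is the orthogonal complement of $\mathcal Z_i$ for this inner product, and it is invariant under $G$. The spaces $\mathcal S_i=\mathcal S\cap\mathcal V$ and $\mathcal U_i=\mathcal U\cap\mathcal V$ therefore satisfy

$$\dim\mathcal S_i=k-i,\qquad\dim\mathcal U_i=k-i+r,\qquad G\mathcal S_i\subseteq\mathcal U_i .$$

Define $\mathcal C_j=\{s:\ s,Gs,\dots,G^js\in\mathcal S_i\}$. Then $\mathcal C_{j+1}$ is the kernel of the map $s\mapsto G^{j+1}s$ from $\mathcal C_j$ to $\mathcal U_i/\mathcal S_i$. Hence

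$$\dim\mathcal C_j\ge k-i-jr. \tag{2.9}$$

We allow two kinds of step.

1. If $\mathcal S_i$ contains an eigenvector $z$ of $G$, with eigenvalue $\sigma$ and $\langle z,z\rangle=1$, set $H_{i+1}=H_i+(\alpha(\sigma)/\sigma-1)zz^T$. This matrix is positive definite because $\alpha(\sigma)/\sigma>0$. The step replaces one copy of $\sigma$ by $\alpha(\sigma)$ and leaves the other eigenvalues unchanged.
2. Otherwise, if $\mathcal C_{m-1}$ contains a vector $s$ that is regular for $G$, let $H_{i+1}$ be given by Lemma 2.2 with $H_i$ in the role of $M$.

Both steps use $A$ only through its action on $\mathcal S$. In both, each ordered eigenvalue stays between its previous value and its cluster point, and also between its two previous neighbours. So (i) and (iii) hold with $\ell=i+1$.

The difference $H_{i+1}-H_i$ is symmetric with range in $\mathcal U_i\subseteq\mathcal V$. It therefore annihilates $A\mathcal Z_i$, and the $i$ previous eigenpairs are kept. The step supplies a further eigenvector in $\mathcal S_i$, so (ii) holds with $\ell=i+1$.

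Let $\ell\le k$ be the index at which no step is possible, and set $H=H_\ell$. It remains to show that a step is possible whenever $k-i>(d-1)r$. We may assume that $\mathcal S_i$ contains no eigenvector of $G$. Then every nonzero $s\in\mathcal C_{m-1}$ has $\dim\mathcal K_{m+1}=m+1$, since otherwise $\mathcal K_m\subseteq\mathcal S_i$ would be invariant. By (2.9), there is a nonzero $u\in\mathcal C_{d-1}$.

In case (a), $u\in\mathcal C_{m-1}$. Write $\omega(t)=t\,\widetilde\omega(t)$ and let $v=\widetilde\omega(G)u$. This is a nonzero vector of the space $\mathcal K_m$ generated by $u$, and

$$\langle v,\omega(G)u\rangle=v^TAv>0 .$$

So $u$ is regular.

In case (b), $u\in\mathcal C_m$. Since $u$ is not an eigenvector, $u$, $Gu$ and $u+Gu$ are nonzero elements of $\mathcal C_{m-1}$. Put $\eta_j=\langle G^ju,\omega(G)u\rangle$. If none of the three vectors is regular, then

$$\eta_j=0,\qquad\eta_{j+2}=0,\qquad\eta_j+2\eta_{j+1}+\eta_{j+2}=0\qquad(0\le j\le m-1).$$

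Thus $\eta_0=\dots=\eta_m=0$, which gives $\langle\omega(G)u,\omega(G)u\rangle=0$. This is impossible because $\omega(G)$ is nonsingular. □

To recover the conclusions of [8, Theorem 2.3], take $A$ positive definite, $d=1$ and $\alpha_1=1$. Then $\ell=k$, so $\lambda_{i+1}=\dots=\lambda_{i+k}=1$ for some $i$.

- For $j\le i$, set $\mu_j=\lambda_j$. By (iii), $\mu_j\le\sigma_{j+k}$ and $\sigma_j\le\lambda_{j+k}\le1$. Then (i) gives $\sigma_j\le\mu_j$.
- For $j>i$, set $\mu_j=\lambda_{j+k}$. By (iii), $\sigma_j\le\mu_j$ and $\sigma_{j+k}\ge\lambda_j\ge1$. Then (i) gives $\mu_j\le\sigma_{j+k}$.

This is (1.3), and the condition number bound follows.

Theorem 2.3 allows $S^TAS$ to be singular, in which case the LMP is not defined. When $S^TAS$ is nonsingular, there are two situations in which the gap at the origin costs nothing.

PROPOSITION 2.4. *In case* (b), *suppose that $S^TAS$ is nonsingular and that $d=2$ or $r\le1$. Then $\ell\ge k-(d-2)r$ in Theorem 2.3.*

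*Proof.* Suppose that the process stops at an index $i$ with $k-i>(d-2)r$. Then $\mathcal S_i\neq\{0\}$ contains no eigenvector of $G$, which excludes $r=0$. The decomposition $\mathcal S=\mathcal Z_i\oplus\mathcal S_i$ is $A$-orthogonal, so the form $u^TAv$ is nondegenerate on $\mathcal S_i$.

If $d=2$, then $m=1$ and $\omega(t)=t$. Any $s\in\mathcal S_i$ with $s^TAs\ne0$ is regular, and such a vector exists.

If $r=1$, then (2.8) forces $k-i=d-1=m$. By (2.9), there is a nonzero $s\in\mathcal C_{m-1}$, and its space $\mathcal K_m$ equals $\mathcal S_i$. The vector $v=\widetilde\omega(G)s\in\mathcal S_i$ is nonzero. Hence $\langle w,\omega(G)s\rangle=w^TAv\ne0$ for some $w\in\mathcal K_m$, and $s$ is regular.

In either case a step is possible, which is a contradiction. □

### 2.3. Behaviour with respect to existing clusters

The paper [8] also studies an eigenvalue $1$ of high multiplicity. Property (1.4) covers exact and approximate clusters at all the cluster points simultaneously.

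COROLLARY 2.5. *Under the assumptions of Theorem 2.3, let $E_i\subset(\tau_{i-1},\tau_i)$ be any compact intervals with $\alpha_i\in E_i$. Then each $E_i$ contains at least as many eigenvalues of $HA$ as of $MA$. If the spectrum of $MA$ lies in $E=\bigcup_iE_i$, so does that of $HA$. The bound (1.1) then holds with the same set $E$ for CG in case* (a), *and for MINRES in the $H$-norm.*

*Proof.* If $\sigma_j\in E_i$, then $\lambda_j\in E_i$ by (1.4). □

The intervals $E_i$ play no part in the construction, so one matrix $H$ serves for all of them.

### 2.4. Optimality of the number of clustered eigenvalues

We now show that the term $(d-1)r$ in (2.8) cannot be reduced. The competing preconditioner is not required to be a low rank correction of $M$.

THEOREM 2.6. *Fix a pattern with $d\ge2$ in which either $\alpha_1>0$ or $0$ is a separator. Let $M=I$, $r\ge1$, $k\ge(d-1)r$ and $n\ge k+r$. There are $n\times k$ matrices $S$ and $Y$, with $\operatorname{rank}S=k$ and $\operatorname{rank}[S,Y]=k+r$, for which the following holds. The set $\mathcal A$ of symmetric matrices $A$ that satisfy $AS=Y$ and make the pattern admissible is nonempty. If $H$ is cluster preserving for every $A\in\mathcal A$, then for some $A\in\mathcal A$ at most $k-(d-1)r$ eigenvalues of $HA$ are cluster points.*

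*Proof.* Define $\omega$, $q$ and $c_i$ by (2.1) with $m=d-1$. Let $D=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$, let $u$ be the unit vector with entries $\sqrt{c_i}$, and put $\ell_0=k-(d-1)r$. With $r$ copies of $D$ and of $u^\perp$, set

$$A_0=D\oplus\dots\oplus D\oplus\alpha_1I_{n-dr},\qquad\mathcal S=u^\perp\oplus\dots\oplus u^\perp\oplus\mathcal E,$$

where $\mathcal E$ is an $\ell_0$-dimensional subspace of the last block. Let $S$ be a basis of $\mathcal S$ and $Y=A_0S$. Since $u$ is not an eigenvector of $D$, we have $\operatorname{rank}[S,Y]=k+r$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$, and let $A_x=A_0+x\Pi$. Then $A_xS=Y$. The first $r$ blocks of $A_x$ equal $D+xuu^T$, whose characteristic polynomial is $q-x\omega$. On the $i$th band, $q/\omega$ increases from $-\infty$ to $+\infty$ and vanishes at $\alpha_i$. Each of these blocks therefore has one eigenvalue in that band. It lies in $(\alpha_i,\tau_i)$ for $x>0$, increases to $\tau_i$ as $x\to+\infty$, and decreases to $\tau_{i-1}$ as $x\to-\infty$. The last block has the eigenvalue $\alpha_1$ with multiplicity $\ell_0$ and the eigenvalue $\alpha_1+x$ with multiplicity $n-k-r$. In particular, $A_0\in\mathcal A$.

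Suppose first that $\alpha_1>0$. All eigenvalues of $A_0$ are cluster points, so (1.4) forces $HA_0$ to have the same spectrum as $A_0$. Thus $\det H=1$. For small $x>0$, we have $A_x\in\mathcal A$ and $\sigma_j\ge\alpha(\sigma_j)$ for all $j$. Hence $0<\lambda_j\le\sigma_j$. Since $\prod_j\lambda_j=\prod_j\sigma_j$, it follows that $\lambda_j=\sigma_j$ for all $j$. Exactly $\ell_0$ of these numbers are cluster points.

Suppose now that $0$ is a separator, so that $A_x\in\mathcal A$ for large $|x|$. Let $\theta_j$ and $\theta'_j$ be the ordered eigenvalues of the pencils $(S^TY,S^TS)$ and $(S^TY,S^TH^{-1}S)$, respectively. First-order perturbation theory for $H^{1/2}(\Pi+A_0/x)H^{1/2}$ shows that, as $x\to+\infty$, the $k$ smallest eigenvalues of $HA_x$ tend to the $\theta'_j$ and the others tend to $+\infty$. As $x\to-\infty$, the $k$ largest tend to the $\theta'_j$. The same holds for $A_x$ and the $\theta_j$, so each separator occurs $r$ times among the $\theta_j$.

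Let $\theta_j=\tau_i$. For large positive $x$, we have $\sigma_j\in(\alpha_i,\tau_i)$. Then (1.4) gives $\lambda_j\le\sigma_j$, and hence $\theta'_j\le\tau_i$. For large negative $x$, we have $\sigma_{n-k+j}\in(\tau_i,\alpha_{i+1})$, and in the same way $\theta'_j\ge\tau_i$. Thus $(d-1)r$ of the $\theta'_j$ are separators. For large positive $x$, at most $\ell_0$ eigenvalues of $HA_x$ can therefore be cluster points. □

## 3. Implementation considerations

### 3.1. Memory and flops requirements

Let $U$ be a basis of $\mathcal U$ with $U^TM^{-1}U=I$, and write $MAS=UW$. Every matrix in the proof of Theorem 2.3 has the form $H_i=M+UC_iU^T$, and

$$H_iAS=U(I+C_i)W,\qquad U^TH_i^{-1}U=(I+C_i)^{-1}.$$

All steps can thus be carried out on matrices of order at most $k+r$.

Forming $U$ requires $MAS$ and the Gram matrices $S^TM^{-1}S$, $S^TAS$ and $S^TAMAS$. The first of these is not needed by the LMP. It is available without solves with $M$ when $M=I$, or when $S$ comes from a preconditioned Lanczos process.

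The final preconditioner stores $k+r\le2k$ vectors. Applying it costs one product with $M$ and about $4(k+r)n+O(k^2)$ flops. The general implementation of the LMP in [8] stores $2k$ vectors and uses $8kn$ flops.

### 3.2. Particular choices of $S$

The first two cases below correspond to the data of the spectral, quasi-Newton and Ritz variants of the LMP.

PROPOSITION 3.1. *In Theorem 2.3, the following hold.*

1. *If the columns of $S$ are eigenvectors of $MA$, then $\ell=k$.*
2. *If $\mathcal S$ is a Krylov subspace of $MA$, or is spanned by Ritz vectors from one Lanczos run, then $\ell\ge k-d+1$.*
3. *If $S_0$ is any matrix of rank $k_0$ and $\mathcal S=\operatorname{range}[S_0,MAS_0,\dots,(MA)^{d-1}S_0]$, then $k\le dk_0$ and $\ell\ge k_0$.*

*Proof.* In the first case $r=0$. In the second, $r\le1$, because all Ritz residuals are multiples of the next Lanczos vector. In the third, the successive increments in dimension of a block Krylov sequence are nonincreasing. The $d-1$ increments leading from $\operatorname{range}(S_0)$ to $\mathcal S$ are thus each at least $r$, so $k\ge k_0+(d-1)r$. Each claim now follows from (2.8). □

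### 3.3. Some comparisons

One might fear that protecting the gaps prevents the removal of outlying eigenvalues. The next result bounds this loss independently of $k$. For an interval $\mathcal I$, let $n_{\mathcal I}(K)$ be the number of eigenvalues of $K$ in $\mathcal I$.

THEOREM 3.2. *Let $H$ be given by Theorem 2.3, and let $H'$ be any symmetric positive definite matrix with $\operatorname{range}(H'-M)\subseteq\mathcal U$. For every interval $\mathcal I$ that contains no cluster point,*

$$n_{\mathcal I}(HA)\le n_{\mathcal I}(H'A)+(d+1)r .$$

*Proof.* Take $M=I$, and partition $A$ into blocks $A_{ij}$ according to $\mathbb R^n=\mathcal U\oplus\mathcal U^\perp$. Since $A\mathcal S\subseteq\mathcal U$, the block $A_{12}$ has rank at most $r$. The matrices $H^{1/2}$ and $H'^{1/2}$ leave $\mathcal U$ invariant and equal the identity on $\mathcal U^\perp$. Therefore $K=H^{1/2}AH^{1/2}$ and $K'=H'^{1/2}AH'^{1/2}$ both have $A_{22}$ as their trailing block.

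By Theorem 2.3(ii), $K$ has $\ell$ independent eigenvectors in $\mathcal U$ with eigenvalues outside $\mathcal I$. The restriction of $K$ to their orthogonal complement has $A_{22}$ as a compression of codimension $k+r-\ell\le dr$. Cauchy's interlacing theorem gives

$$n_{\mathcal I}(K)\le n_{\mathcal I}(A_{22})+dr .$$

If $n_{\mathcal I}(A_{22})=0$, we are done. Otherwise, let $[t-\delta,t+\delta]\subseteq\mathcal I$ be the convex hull of the eigenvalues of $A_{22}$ in $\mathcal I$. The corresponding invariant subspace of $A_{22}$ meets $\ker A_{12}$ in dimension at least $n_{\mathcal I}(A_{22})-r$. On this intersection $K'v=A_{22}v$, so $\|(K'-tI)v\|\le\delta\|v\|$. The Courant–Fischer theorem applied to $(K'-tI)^2$ yields $n_{\mathcal I}(K')\ge n_{\mathcal I}(A_{22})-r$. Combining the two estimates proves the result. □

For positive definite $A$, one may take $H'=H_{\rm LMP}$. One may also take a correction on $\mathcal U$ chosen with full knowledge of $A$ and $\mathcal I$. For Krylov or Ritz data, the excess is at most $d+1$ eigenvalues, however large $k$ is.

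## 4. Conclusion

The non expansion theorem of [8] concerns one interval and a positive definite matrix. From the same data, we have built a positive definite preconditioner under which none of $d$ prescribed clusters expands. The construction also covers indefinite matrices when $0$ is a separator. Interlacing is retained, and at least $k-(d-1)r$ eigenvalues lie exactly at cluster points.

This count is optimal in the worst case over data with given $k$ and $r$, although particular data allow more, as Proposition 2.4 shows. We have not studied rounding errors or how best to choose the pattern. In the indefinite case, we also give no bound on how far the $H$-norm minimized by MINRES can differ from the $M$-norm.
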